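\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\STA}{\textsf{STA}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\coN}{\overline{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}

\title{A Complexity Dichotomy for Stable Seat Arrangement\\ on Arbitrary Seat Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Stable Arrangement} (\STA), $n$ agents with additive preferences are to be placed on the $n$ vertices of a seat graph $G$ so that no two of them want to swap. We determine the seat graphs on which this problem is tractable, for integer preferences of either sign written in binary. Let $\tau(G)$ be the number of vertices outside a largest class of twins. Exhaustive search solves \STA{} in time $n^{\tau(G)}$ times a polynomial. We give a single polynomial-time reduction that takes an arbitrary graph $G$ and, without adding or changing any seat, encodes on it any instance of $\kappa$-\textsc{Clique} on $\nu$ vertices, provided that $\tau(G)\ge\kappa^c$ and $n\ge\nu^c$ for an absolute constant $c$. It follows that, on every hereditary class, \STA{} is in P if $\tau$ is bounded and NP-complete otherwise. It is also NP-complete on every efficiently constructible family in which $\tau$ grows polynomially, including every such family of regular graphs that are neither complete nor edgeless. Under a non-uniform hardness hypothesis for \textsc{Clique}, bounded $\tau$ characterizes polynomial-time solvability on all classes of seat graphs. We also show that only complete and edgeless graphs admit a stable arrangement for all preferences.
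\end{abstract}

\section{Introduction}

Suppose that $n$ agents have to be placed on the $n$ vertices of a graph, the \emph{seat graph}. Each agent assigns a number to every other agent, and its utility is the sum of the numbers it assigns to its neighbors. An arrangement is \emph{stable} if no two agents would both be strictly better off after exchanging their seats. Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden~\cite{BHJOOZ} introduced this model and the problem \textsc{Stable Arrangement} (\STA), which asks whether a stable arrangement exists. They classified its complexity by the order of the largest component of the seat graph, and they proposed to look for further tractable and intractable cases.

In applications, the seat graph comes with the room, and only the preferences vary. One would therefore like to know, for each shape of room, whether \STA{} is hard on it. So far this has been answered one shape at a time, for example for matchings, paths, cycles, and grids. Such results do not transfer to other graphs in any obvious way. Adding edges can make the problem trivial, as complete graphs show. Nor is it enough to find a hard induced subgraph, since the agents have no preferences over seats and cannot be told where to sit.

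In this paper, we answer the question for all seat graphs at once.

\subsection{Our contribution}

Two seats are \emph{twins} if they have the same neighbors apart from each other. Let $\tau(G)$ be the number of seats outside a largest class of twins. If $\tau(G)$ is bounded, then \STA{} is solved in polynomial time by trying all ways to fill these seats.

Our main result, Theorem~\ref{thm:main}, shows that there is no other source of tractability. It is a reduction from \textsc{Clique} that receives the seat graph as part of its input and chooses only the preferences. The graph is used exactly as given. In particular, no isolated seats are added, and the graph may be connected, dense, or random. The only requirements are that $\tau(G)$ be polynomially larger than the clique size, and that $G$ be polynomially larger than the \textsc{Clique} instance.

Table~\ref{tab:results} lists the consequences. They include a dichotomy between P and NP-completeness for all hereditary classes. They also include a classification of all classes, under a hypothesis on the circuit complexity of \textsc{Clique}. In all of them, preferences are written in binary, so NP-hardness is meant in the weak sense. Negative preferences are allowed, although they are not needed on regular graphs. As a first step, we show that every graph that is neither complete nor edgeless has an instance without a stable arrangement.

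\begin{table}[t]
\centering
\caption{The complexity of \STA{} on a class of seat graphs, for preferences written in binary. Section~\ref{sec:complexity} gives the precise statements.}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
Class & Growth of $\tau$ & Complexity\\ \hline
arbitrary & bounded & P\\ \hline
hereditary & unbounded & NP-complete\\ \hline
constructible & polynomial & NP-complete\\ \hline
constructible & computably unbounded & not in P unless FPT $=$ W[1]\\ \hline
arbitrary & unbounded & not in P under Hypothesis~\ref{hyp}\\ \hline
\end{tabular}
\end{table}

The reduction rests on an agent who envies many others. Every agent it envies must weakly prefer its own seat to the seat of this unhappy agent. This gives one linear inequality per agent, and two opposite inequalities encode \textsc{Subset Sum}. The difficulty is to force any agent to be unhappy in a graph that we do not control, and to keep the special agents away from twins, where the inequalities are vacuous. We do this in three ways, depending on the degrees of the graph. Structural lemmas then show that every sufficiently large graph with large $\tau$, or its complement, supports one of the constructions.

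\subsection{Related work}

The stability notion is the exchange stability of Alcalde~\cite{Alcalde}. A stable arrangement always exists under symmetric preferences~\cite{MS,BHJOOZ}. On perfect matchings, \STA{} is NP-complete by results of Cechl\'arov\'a and Manlove~\cite{Cech,CM}; see~\cite{BHJOOZ}.

The closest work to ours is by Ceylan, Chen, and Roy~\cite{CCR}. They prove NP-hardness on paths and on cycles. They also prove W[1]-hardness, in the number of non-isolated seats, for a clique, for disjoint stars, and for a matching, each padded with isolated seats. Kawase and Miyazaki~\cite{KM} prove NP-completeness on grids. The reductions for paths, cycles, and grids use only a few preference values, and in this respect they are stronger than ours on those graphs. Berriaud, Constantinescu, and Wattenhofer~\cite{BCW} study restricted preferences on paths and cycles, and Aziz et al.~\cite{ALSV} study swaps between adjacent seats.

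We build on several ideas from these papers. Theorem~\ref{thm:exist} adapts the run-and-chase instance for cycles in~\cite{BCW}. An agent who envies almost everyone is used on grids in~\cite{KM}, in a proof inspired by earlier reductions for paths. Number problems are used in~\cite{BHJOOZ} for egalitarian and envy-free arrangements on two stars. The form of our results is modeled on classifications of other problems by a fixed underlying structure, such as homomorphisms~\cite{Grohe}, subgraph isomorphism~\cite{JM}, and immanants~\cite{Curticapean}.

\section{Preliminaries}

Let $G$ be a simple graph on $n$ vertices, which we call \emph{seats}. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and we put $\coN(v)=V(G)\setminus N[v]$. The sets $N(v)$ and $\coN(v)$ are the two \emph{sides} of $v$. Their sizes are the \emph{degree} $d(v)$ and the \emph{codegree} of $v$. The minimum and maximum degrees are $\delta$ and $\Delta$. A seat of codegree $0$ is \emph{universal}. Two sets are \emph{complete} (\emph{anticomplete}) to each other if all (no) edges between them are present. We write $u\sim v$ for adjacency and $[u\sim v]\in\{0,1\}$ for its truth value.

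Seats $u,v$ are twins if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation, and $\tau(G)$ is $n$ minus the size of its largest class. Note that $\tau$ is invariant under complementation.

\subsection{Models}

Let $\bP$ be a set of $n$ agents. Each agent $p$ has a \emph{preference} $f_p\colon\bP\to\mathbb{Z}$, where the value $f_p(p)$ plays no role. An \emph{arrangement} is a bijection from $\bP$ to $V(G)$. Given an arrangement, we apply the graph notation above to agents. For $g\colon\bP\to\mathbb{Z}$ and $S\subseteq\bP$, let $g(S)=\sum_{p\in S}g(p)$. The utility of $p$ is $f_p(N(p))$. Define
\[
\gain_g(p,q)=g(N(q)\setminus\{p\})-g(N(p)\setminus\{q\}).
\]
A swap does not change whether $p$ and $q$ are adjacent. Hence it changes the utility of $p$ by exactly $\gain_{f_p}(p,q)$.

\begin{definition}[Stability]
An agent $p$ \emph{envies} $q$ if $\gain_{f_p}(p,q)>0$. Two agents \emph{block} if they envy each other. An arrangement is \emph{stable} if no two agents block.
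\end{definition}

The problem \STA{} is as follows. It clearly belongs to NP.
\begin{description}
\item[Input:] A graph $G$ and the preferences of $|V(G)|$ agents, written in binary.
\item[Task:] Decide whether some arrangement is stable.
\end{description}

Three consequences of the formula for the gain are used throughout. First, $\gain_g(p,q)$ does not depend on $g(p)$ or $g(q)$. Second, $\gain_g(p,q)=-\gain_g(q,p)$, so two agents with the same preference never block. Third, complementing $G$ and negating all preferences leaves every gain unchanged. Thus \emph{we may replace $G$ by its complement at any time}.

\subsection{Tools}

We identify an agent, or a set of agents, with its indicator function. For example, the preference $-\bP$ asks for few neighbors. For integer functions $g_1,\dots,g_j$, we write
\[
g_1\gg g_2\gg\dots\gg g_j
\]
for $\sum_i Q^{j-i}g_i$, where $Q=1+\max_i\sum_{p}|g_i(p)|$. We call the $g_i$ \emph{levels}. The sign of a utility or of a gain is its sign at the first level where it is nonzero.

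The next lemma is a version of the standard encoding of equations by digits~\cite{Karp,DF}. We need it to tolerate half-integral solutions. For this we use the conditioning argument familiar from the Sherali--Adams hierarchy~\cite{SA}.

\begin{lemma}\label{lem:sum}
Let $F$ be a graph on $\nu$ vertices, let $4\le\kappa\le\nu$, and put $k=\binom{\kappa}{3}$ and $\ell=k\nu^3$. In polynomial time, one can compute $\ell$ \emph{items} with positive integer weights $w_i$, and a positive integer $T$, with the following properties.
\begin{enumerate}[(a)]
\item Of two sets of items of different sizes, the larger is heavier. Any $k+1$ items weigh more than $T$.
\item If $F$ has a $\kappa$-clique, then some $k$ items weigh exactly $T$.
\item If $\sum_i x_iw_i=T$ for some $x\in\{0,\frac12,1,2\}^{\ell}$, then $F$ has a $\kappa$-clique.
\end{enumerate}
\end{lemma}
\begin{proof}
The items are the pairs $(J,\varphi)$, where $J\subseteq\{1,\dots,\kappa\}$ has three elements and $\varphi\colon J\to V(F)$. Consider the following equations in unknowns $x_{J,\varphi}$.
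\begin{itemize}
\item $x_{J,\varphi}=0$ whenever $\varphi(J)$ is not a triangle of $F$.
\item $\sum_\varphi x_{J,\varphi}=1$ for every $J$.
\item $\sum_{\varphi|_I=\psi}x_{J,\varphi}-\sum_{\varphi|_I=\psi}x_{J',\varphi}=0$ for all $J\ne J'$, $\emptyset\ne I\subseteq J\cap J'$, and $\psi\colon I\to V(F)$.
\item The sum of all unknowns is $k$.
\end{itemize}
Write the $j$th equation as $\sum_i a_{ji}x_i=b_j$, where the last equation has the largest index. Put $w_i=\sum_j a_{ji}(10\ell)^j$ and $T=\sum_j b_j(10\ell)^j$.

For $x$ as in (c), the residual of each equation is a half-integer of absolute value at most $3\ell$. Hence $\sum_i x_iw_i-T$ has the sign of the last nonzero residual, and it vanishes only if all equations hold. In the same way, the leading digit decides the comparison of two sets of different sizes. This proves (a) and positivity. A clique, listed in some order, gives a $0/1$ solution, which proves (b).

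For (c), the equations say that $x$ defines a probability distribution $\mu_J$ on triangles for each $J$. All probabilities are multiples of $\frac12$, and the marginals $\mu_i$ and $\mu_{ij}$ do not depend on $J$. If every $\mu_i$ is concentrated on one vertex, these vertices form a clique. Otherwise, say $\mu_1(v_1)=\frac12$. For each $i\ne1$, exactly one vertex $v_i$ satisfies $\mu_{1i}(v_1,v_i)>0$. A triangle in the support of $\mu_{\{1,i,j\}}$ that maps $1$ to $v_1$ must map $i$ to $v_i$ and $j$ to $v_j$. So $v_1,\dots,v_\kappa$ form a clique.
\end{proof}

We also need two simple facts about graphs.

\begin{lemma}\label{lem:extremes}
If $n>2d+1$, then $G$ has at most $2d$ seats of degree at most $d$, or at most $2d$ seats of codegree at most $d$.
\end{lemma}
\begin{proof}
No seat is of both kinds. Between $2d+1$ seats of each kind, there would be at most $d(2d+1)$ edges and at most $d(2d+1)$ non-edges. This is less than $(2d+1)^2$ in total.
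\end{proof}

\begin{lemma}\label{lem:induced}
Let $e\ge1$ and $n>2e+1$. Suppose that at most $e$ seats have codegree at most $e$, and that all other seats, called \emph{low}, have degree at most $e$. Call a low seat \emph{active} if it has a low neighbor, and let $n_a$ be the number of active seats. Then $\tau(G)\le n_a+e+e^2$. Moreover, for each set $E$ of seats, one can find in polynomial time an induced matching on low seats outside $E$ with at least $(n_a-(e+1)|E|)/(6e^2)$ edges.
\end{lemma}
\begin{proof}
The inactive low seats that are adjacent to all non-low seats are twins, which gives the first claim. For the second, discard the seats of $E$ and the neighbors of its low seats. Repeatedly match a remaining active seat to any low neighbor. Each time, discard the at most $6e^2$ seats within distance two of this edge in the subgraph of low seats.
\end{proof}

\section{Existence of Stable Arrangements}

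We first determine the graphs on which the answer to \STA{} is always yes.

\begin{theorem}\label{thm:exist}
A graph has a stable arrangement for all preferences if and only if it is complete or edgeless.
\end{theorem}
\begin{proof}
On complete and edgeless graphs, all gains are zero. Let $G$ be any other graph. A graph and its complement cannot both have a universal seat, so we may assume that $G$ has none. Choose two agents $h$ and $y$, and set
\[
f_y=h\gg-\bP,\qquad f_h=-y\gg\bP,\qquad f_p=-h\gg y\gg-\bP\quad(p\ne h,y).
\]
If $y\sim h$, then $h$ blocks with any non-neighbor of $y$. If $y\not\sim h$ and $h$ has a neighbor, then $y$ blocks with this neighbor. Finally, suppose that $h$ is isolated. If $y$ is not isolated, then $h$ and $y$ block. Otherwise $h$ blocks with any non-isolated agent.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\subsection{Tractable case}

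\begin{proposition}\label{prop:brute}
\STA{} can be solved in time $n^{\tau(G)}$ times a polynomial in the input length.
\end{proposition}
\begin{proof}
Permuting agents within a class of twins does not change which agents are adjacent. So it suffices to try all ways of filling the $\tau(G)$ seats outside a largest class.
\end{proof}

\subsection{Intractable case}

The following theorem is proved in Sections~\ref{sec:middle}--\ref{sec:sparse}.

\begin{theorem}\label{thm:main}
There are a constant $c$ and a polynomial-time algorithm with the following behavior. The input is a graph $F$ on $\nu$ vertices, an integer $\kappa$ with $4\le\kappa\le\nu$, and any graph $G$ with
\[
\tau(G)\ge\kappa^c\qquad\text{and}\qquad|V(G)|\ge\nu^c.
\]
The output is a profile of integer preferences under which $G$ has a stable arrangement if and only if $F$ has a $\kappa$-clique.
\end{theorem}

A sequence of graphs $G_1,G_2,\dots$ is \emph{constructible} if $G_m$ has at least $m$ vertices and can be computed in time polynomial in $m$.

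\begin{corollary}\label{cor:seq}
Let $\mathcal{G}$ be a class that contains a constructible sequence $(G_m)$.
\begin{enumerate}[(i)]
\item If $\tau(G_m)\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$, then \STA{} on $\mathcal{G}$ is NP-complete.
\item If $\tau(G_m)\ge g(m)$ for a computable, nondecreasing, unbounded function $g$, then \STA{} on $\mathcal{G}$ is not in P unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item If every $G_m$ is regular and neither complete nor edgeless, then \STA{} on $\mathcal{G}$ is NP-complete even for positive preferences.
\end{enumerate}
\end{corollary}
\begin{proof}
\textsc{Clique} is NP-complete~\cite{Karp} and W[1]-complete for the parameter $\kappa$~\cite{DF}. Apply Theorem~\ref{thm:main} to $G_m$, where $m\ge\nu^c$ is large enough that $\tau(G_m)\ge\kappa^c$. In (i), we can take $m$ polynomial in $\nu$. In (ii), we can take the maximum of $\nu^c$ and a computable function of $\kappa$.

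For (iii), suppose that a twin class has more than half of the vertices. It is a clique or an independent set, and by complementation we may assume the latter. Its vertices have degree less than $n/2$, while any neighbor of them has degree more than $n/2$. A regular graph with such a class is therefore edgeless. Hence $\tau(G_m)\ge m/2$, and (i) applies. On a regular graph, adding a constant to all preference values changes no gain.
\end{proof}

A class is \emph{hereditary} if it is closed under deleting vertices.

\begin{corollary}
On a hereditary class $\mathcal{G}$, \STA{} is in P if $\tau$ is bounded on $\mathcal{G}$, and NP-complete otherwise.
\end{corollary}
\begin{proof}
Let $\tau$ be unbounded. Suppose first that the graphs in $\mathcal{G}$ have vertices whose degree and codegree are both arbitrarily large. We apply Ramsey's theorem and its bipartite version. For each $m$, they give a graph in $\mathcal{G}$ with a vertex $x$ whose two sides have $m$ vertices each, where each side is a clique or an independent set, and the sides are complete or anticomplete to each other. One of the eight types occurs for infinitely many $m$, and hence for all $m$. These graphs have $\tau\ge m$, because vertices on different sides of $x$ are not twins.

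Otherwise, there is a constant $d$ such that every vertex of every graph in $\mathcal{G}$ has degree or codegree at most $d$. By Lemmas~\ref{lem:extremes} and~\ref{lem:induced}, the class then contains all perfect matchings or all their complements. In both cases Corollary~\ref{cor:seq}(i) applies.
\end{proof}

An arbitrary class may be undecidable, and it may contain graphs of very few orders. For such classes we use a non-uniform, almost-everywhere version of $\mathrm{FPT}\ne\mathrm{W}[1]$.

\begin{hypothesis}\label{hyp}
For every $d$ there is a $\kappa$ such that, for all large $\nu$, no Boolean circuit of size $\nu^d$ decides $\kappa$-\textsc{Clique} on graphs with $\nu$ vertices.
\end{hypothesis}

\begin{corollary}
Assume Hypothesis~\ref{hyp}, and let $\mathcal{G}$ be any class of graphs. Then \STA{} on $\mathcal{G}$ can be solved in polynomial time if and only if $\tau$ is bounded on $\mathcal{G}$.
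\end{corollary}
\begin{proof}
Suppose that $\tau$ is unbounded and that there is a polynomial-time algorithm. For each $\kappa\ge4$, the class has graphs $G$ of arbitrarily large order $n$ with $\tau(G)\ge\kappa^c$. Hardwire such a graph into Theorem~\ref{thm:main}, with $\nu=\lfloor n^{1/c}\rfloor$, and run the algorithm on the output. For infinitely many $\nu$, this gives circuits of size $\nu^d$ for $\kappa$-\textsc{Clique}, where $d$ does not depend on $\kappa$. Such circuits trivially exist for $\kappa\le3$, so the hypothesis fails. The converse is Proposition~\ref{prop:brute}.
\end{proof}

For the rest of the paper, we fix $F$ and $\kappa$, together with $k,\ell,w_i,T$ from Lemma~\ref{lem:sum}, and we put $W=\sum_i w_i$. Preferences are \emph{faithful} if $G$ has a stable arrangement exactly when $F$ has a $\kappa$-clique. Every choice below is made greedily or by searching over a constant number of seats, so all constructions take polynomial time.

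Except in Lemma~\ref{lem:matching}, each item is an agent, and we reserve $\ell$ \emph{item seats}, of which $k$ are \emph{marked}. For each other seat, we create one agent and name it after the seat. If $F$ has a $\kappa$-clique, the \emph{intended arrangement} puts $k$ items of total weight $T$ on the marked seats, the other items on the other item seats, and each named agent on its own seat. When we analyze an arbitrary stable arrangement, the names refer to agents, who may sit anywhere. The function $w$ has value $w_i$ on item $i$, and it is zero on other agents unless stated otherwise.

\section{Seat Graphs without Extreme Degrees}\label{sec:middle}

In this section, we treat graphs in which all degrees and codegrees are large. We force an agent $h$, the \emph{hub}, to sit next to an agent $y$ whom it dislikes and away from an agent $a$ whom it likes. Two \emph{testers} $t^+$ and $t^-$ then compare their seats with that of $h$.

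\begin{definition}[Hub configuration]
A \emph{hub configuration} consists of seats $h,y,a,t^+,t^-$, which are distinct except that $y=t^-$ is allowed, and disjoint sets $X\subseteq N(h)$, $X'\subseteq\coN(h)$, and $R\subseteq N(a)\cap\coN(y)$ of further seats, such that the following hold.
\begin{enumerate}[(H1)]
\item $h\sim y$, $h\not\sim a$, $a\sim t^+$, and $a\sim t^-$.
\item Either $h$ is adjacent to both testers \emph{(type 1)}, or $h$ is adjacent to neither and $a\not\sim y$ \emph{(type 2)}.
\item Each of $X,X'$ has $\ell$ seats and is complete or anticomplete to $\{t^+,t^-\}$. The function $\alpha(x)=[x\sim t^+]-[x\sim h]$ is nonzero on at least one of these two sets.
\item $|R|\ge\Delta-d(y)+\ell+5$, and every seat of $R$ adjacent to $t^-$ is adjacent to $t^+$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hub}
If $\delta\ge3$ and $G$ has a hub configuration, then we can compute faithful preferences.
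\end{lemma}
\begin{proof}
The function $\alpha$ is constant on $X$, with value $0$ or $-1$, and constant on $X'$, with value $0$ or $1$. So the two values differ. Let $\alpha_0$ be a nonzero one, and let $\alpha_1$ be the other. We take the marked seats from the set with value $\alpha_1$ and the other item seats from the set with value $\alpha_0$. We put
\[
w(a)=-\alpha_0W-(\alpha_1-\alpha_0)T.
\]

Let $\sigma=1$ and $\bL=\{y,t^+,t^-\}$ in type 1, and let $\sigma=-1$ and $\bL=\{y\}$ in type 2. The \emph{guards} are the agents named after seats of $N(y)\cup R$, other than $h,a,t^+,t^-$. By (H4), there are more than $\Delta$ guards. For a tester or item $p$, let $A_p$ be the sum of the following terms:
\begin{itemize}
\item $y$, if $p$ is a tester whose seat is adjacent to $y$;
\item $\sigma t$, for each tester $t\ne p$ to which the seat of $p$ (for an item, every item seat) has the same adjacency as $h$.
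\end{itemize}
We set $f_h=-y\gg a\gg-\sigma(t^++t^-)$. For $p\ne h$, we set $f_p=h\gg g_p$ if $p\in\bL$, and $f_p=-h\gg g_p$ otherwise, where $g_p$ is as follows.
\begin{center}
\begin{tabular}{l|l}
Agent $p$ & $g_p$\\ \hline
guard in $N(y)$ & $y$\\
guard in $R$ & $2a+y$\\
$a$, in type 1 & $t^++t^-$\\
$a$, in type 2 & $3y+2t^++2t^-$\\
$y$, in type 2 & $-a$\\
$t^{\pm}$ & $A_p\gg\pm w$\\
item & $A_p\gg(t^--t^+)$\\
any other agent & $0$
\end{tabular}
\end{center}

Suppose that $F$ has a $\kappa$-clique, and consider the intended arrangement. It satisfies $w(N(h))=w(N(t^+))=w(N(t^-))$, and each $A_p$ has its maximum value. Agents on different sides of $h$ do not block, since the one outside $N(h)$ loses at the first level. In all other swaps, the envy of $p\ne h$ is decided by $g_p$. An agent for which $g_p$ has its maximum value does not envy in such a swap. This leaves $h$, the testers, the items, the guards in $R$, and, in type 2, the agent $a$.
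\begin{itemize}
\item None of these agents envies $h$. The gain in $g_p$ is $0$ for testers and items, $1-2$ for guards in $R$, and $3-4$ for $a$.
\item Two items, or two guards in $R$, have the same preference. The testers do not envy each other.
\item An item does not envy $a$, by (H1), or a guard in $R$, by (H4).
\item A guard in $R$, or the agent $a$, can gain only by swapping with a neighbor of $y$. So $a$ and such a guard do not block. A tester adjacent to $y$ loses in $A_p$ by swapping with either of them.
\item Let an item $i$ and a tester $t$ be on the same side of $h$, and let $t'$ be the other tester. The item can gain only if $[i\sim t']\ne[t\sim t']$. If $[t\sim t']=[h\sim t']$, then $t$ loses in $A_t$. Otherwise $[i\sim t']=[h\sim t']=[t\sim h]=[i\sim h]$, so $\alpha(i)=0$. The other set of item seats lies on the other side of $h$ and has $\alpha\ne0$. It therefore also has the same adjacency to $t'$ as $h$. Hence $i$ loses in $A_i$.
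\end{itemize}
Thus the intended arrangement is stable.

Conversely, consider a stable arrangement. If some $p\in\bL$ is not adjacent to $h$, then $h$ has a neighbor outside $\bL$, because $\delta\ge3$. This neighbor blocks with $p$. Hence $\bL\subseteq N(h)$.

Some guard $p$ is not adjacent to $y$, as there are more than $\Delta$ guards. The hub envies $p$, so $p$ does not envy the hub, although it would gain $y$. This is possible only if $p$ is a guard from $R$ and $a\not\sim h$.

In type 2, it follows that $y\not\sim a$, since otherwise $y$ and $h$ block. Then $h$ envies $a$, so
\[
3+2\sum_{t\in\{t^+,t^-\}}\bigl([t\sim h]-[t\sim a]\bigr)\le0.
\]
Hence both testers are adjacent to $a$ and not to $h$.

In both types, $h$ now has the worst possible relation to each of $y,a,t^+,t^-$. So $h$ envies every agent $p$ that has a different relation to one of these agents other than $p$. Moreover, no agent $p$ loses in $A_p$ by swapping with $h$. We draw three conclusions. First, $a$ is adjacent to both testers also in type 1, as otherwise $a$ and $h$ block. Second, every item adjacent to $t^+$ is adjacent to $t^-$, as otherwise it blocks with $h$. Third, $h$ envies both testers, so they do not envy $h$. Together these give
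\[
w(N(h))\le w(N(t^+))\le w(N(t^-))\le w(N(h)).
\]
With $\alpha(i)=[i\sim t^+]-[i\sim h]$, we obtain $\sum_i\alpha(i)w_i+w(a)=0$. That is, $\sum_i x_iw_i=T$ for $x_i=(\alpha(i)-\alpha_0)/(\alpha_1-\alpha_0)$. Since $\alpha_0=\pm1$, every $x_i$ lies in $\{0,\frac12,1,2\}$, and Lemma~\ref{lem:sum}(c) gives a clique.
\end{proof}

\begin{lemma}\label{lem:findhub}
There is a number $K=O(\ell^2)$ such that, if all degrees and codegrees of $G$ are at least $K$, then $G$ or its complement has a hub configuration.
\end{lemma}
\begin{proof}
Put $m=\ell+6$, $\rho=600m$, $e=2m\rho+5$, $M=2e$, and $K=500M$. Let $u$ have maximum degree, let $v$ have minimum degree, and put $H=\coN(u)$ and $C=N(v)$. Complementation exchanges the roles of $H$ and $C$. We say that $t$ \emph{differs from $h$ at} $x\notin\{t,h\}$ if $[x\sim t]\ne[x\sim h]$.

We start with two remarks. First, suppose that three candidates for the testers all differ from $h$ at the same $m$ seats on one side of $h$. Every further seat on the other side has the same adjacency to two of the candidates. One of the six choices of a pair and an adjacency value occurs for at least $m$ seats, and this pair satisfies (H3). Second, suppose that $y=u$ is not a tester and that $a$ has at least $M$ neighbors in $H$. Remove $X$, $X'$, and the testers from these neighbors. After possibly exchanging the names of the testers, at least half of the remaining ones form a set $R$ that satisfies (H4).

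\medskip\noindent\emph{Case 1: some $a\in H$ has at least $M$ neighbors in $H$.}
Let $y=u$ and $B=N(u)\setminus N(a)$. Since $d(a)\le d(u)$, we have $|B|\ge M$. For $h\in B$, any two seats of $N(a)$ on the same side of $h$ satisfy (H1) and (H2). By the two remarks, we may therefore assume the following.
\begin{quote}
$(*)$ For no $h\in B$ do five seats of $N(a)$ all differ from $h$ at the same $2m$ seats.
\end{quote}
Fix nine seats of $N(a)$. Every other seat has the same adjacency to five of them. By $(*)$, each $h\in B$ agrees with this majority at all but $\binom95\cdot2m+10$ seats. Hence the neighborhoods of any two seats of $B$ have a symmetric difference of size at most $\rho$.

Fix $h\in B$, and let $Y$ be any set of $2m$ seats of $B$ on one side of $h$. All but $2m\rho$ seats have the same adjacency to every seat of $Y$ as to $h$. If such a seat lies on the side of $h$ opposite to $Y$, then it differs from $h$ at all of $Y$. By $(*)$, this opposite side contains fewer than $e$ seats of $N(a)$. Since $d(a)\ge2e$, exactly one side of $h$ contains at least $2m$ seats of $B$. If that side were $N(h)$, we would have
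\[
d(h)\ge d(a)-e+|B|-2m=|N(a)\cup N(u)|-e-2m\ge\Delta+M-e-2m>\Delta.
\]
So $Y\subseteq\coN(h)$, and $h$ has fewer than $e+2m$ neighbors in $N(a)\cup B\supseteq N(u)$. Consequently, at least $K-3e\ge M$ neighbors of $h$ lie in $H$ and are complete to $Y$. We replace $a$ by a seat of $Y$ and take three of these neighbors as candidates. The two remarks give a configuration of type 1.

\medskip\noindent\emph{Case 2: Case 1 applies neither to $G$ nor to its complement.}
Now each seat of $H$ has fewer than $M$ neighbors in $H$, and each seat of $C$ has fewer than $M$ non-neighbors in $C$. So $|H\cap C|\le2M$. Let $H_0=H\setminus C$ and $C_0=C\setminus H$. By complementation, we may assume that at least half of the pairs between $H_0$ and $C_0$ are edges. Then at least a third of the seats of $C_0$ have at least $|H_0|/4$ neighbors in $H_0$. Choose twelve of them other than $u$. They lie in $N(u)$.

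On average, a seat of $H_0$ is adjacent to at least three of the twelve. Since $\binom j3\ge j-2$, some three of them have at least $|H_0|/\binom{12}{3}\ge2M$ common neighbors in $H_0$. Let $h$ be one of these common neighbors. The three seats differ from $h$ at $M$ or more seats of $\coN(h)$, so two of them, $t^+$ and $t^-$, satisfy (H3). Put $a=u$ and $y=t^-$. Then (H1) and (H2) hold. As $y$ has at least $M$ neighbors in $H$, we have $|N(a)\cap\coN(y)|\ge\Delta-d(y)+M$. Removing $X$, $X'$, and $t^+$ from this set leaves a set $R$ that satisfies (H4).
\end{proof}

\section{Seat Graphs with a Seat of Small Degree}\label{sec:small}

If some seat has very small degree, the hub of Lemma~\ref{lem:hub} can escape to it. In this section, we use such a seat as a fixed point of comparison.

\subsection{A reference seat}\label{sec:reference}

Let $G$ be a graph that is not complete. Among the seats of minimum degree, choose $v$ with the largest number of non-adjacent twins, and let $I$ be the set of these twins. Put $V'=\coN(v)$. Since $v$ has minimum degree, $I$ is the set of isolated vertices of $G[V']$.

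Choose a seat $z\in V'$, and let $u_1,\dots,u_q\in N(v)$ be the universal seats, where possibly $q=0$. We name an agent after each seat of $N[v]\cup\{z\}$. The set $\bO$ of the other agents consists of the \emph{ordinary} agents. Put
\[
\bZ=\{z,u_1,\dots,u_q\},\qquad\Lambda=z+2(u_1+\dots+u_q).
\]
Each $p\in\bO\cup\bZ$ will receive a \emph{private function} $g_p$ that is zero outside $\bO$. All other agents have $g_p=0$. We set
\[
f_v=-\Lambda\gg\bO,\qquad
f_p=\begin{cases}-v\gg\Lambda\gg g_p&\text{if }p\in\bO,\\ \phantom{-}v\gg\Lambda\gg g_p&\text{if }p\notin\bO\cup\{v\}.\end{cases}
\]
If exactly one agent $z^*\in\bZ$ is not adjacent to $v$, we call $z^*$ and its ordinary non-neighbors \emph{exposed}. An exposed agent without ordinary neighbors is \emph{lonely}.

\begin{lemma}\label{lem:reference}
\begin{enumerate}[(i)]
\item Suppose that the non-ordinary agents sit on their own seats and that $g_p(N(p))\ge0$ for every exposed $p$. Then a blocking pair consists of two agents of $\bO\cup\{z\}$ who both gain in their private functions and who are not on different sides of $z$.
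\item In every stable arrangement, $N(v)$ consists of all other non-ordinary agents except for one agent $z^*\in\bZ$. Every exposed agent $p$ is complete to $\bZ\setminus\{z^*\}$ and satisfies $g_p(N(p))\ge0$. At most $|I|$ agents are lonely. If $z^*=z$, then $u_1,\dots,u_q$ sit on universal seats.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The agent $v$ envies no neighbor of $z$. Each remaining agent has zero gain in $\Lambda$ by swapping with $v$, and it is exposed or has $g_p=0$. So it does not envy $v$. An agent in $N(v)$ envies nobody in $\coN(v)$. Two agents on the same side of $v$ can block only if their gain in $\Lambda$ is zero and both gain privately. Inside $N(v)$, only the $u_i$ have nonzero private functions, and they sit on twins.

(ii) Some agent of $\bZ$ sits on a non-universal seat. If $\bZ\subseteq N(v)$, then $v$ blocks with a non-neighbor of this agent. So some $z^*\in\bZ$ is not adjacent to $v$. An ordinary neighbor of $v$ would block with $z^*$. This leaves only $\delta$ possible neighbors for $v$, so all of them are neighbors, and $v$ sits on a seat of minimum degree.

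Let $p$ be exposed. If $p$ misses an agent of $\bZ\setminus\{z^*\}$, then $p$ and $v$ block because of $\Lambda$. So their gain in $\Lambda$ is zero. If $g_p(N(p))<0$, then $p$ has an ordinary neighbor, and again $p$ and $v$ block. A lonely agent $p$ satisfies $N(p)\subseteq N(v)$. It therefore sits on a non-adjacent twin of the seat of $v$, and there are at most $|I|$ such seats. Finally, if $z^*=z$ and some $u_i$ has a non-neighbor $p$, then $\gain_\Lambda(p,v)\ge2-1$, so $p$ and $v$ block.
\end{proof}

\subsection{Many seats of intermediate degree}

\begin{lemma}\label{lem:patterns}
We can compute faithful preferences if $G[V']$ contains one of the following.
\begin{enumerate}[(A)]
\item Non-adjacent seats $z,t$, each of which has $\ell+1$ neighbors not adjacent to the other.
\item Non-adjacent seats $z,t$ with $\ell+1$ common neighbors and $\ell+1$ common non-neighbors outside $I$.
\item A clique of size $\ell+3$ and an independent set of size $\ell+1$ that are disjoint and anticomplete, where the independent set is contained in $I$ or disjoint from $I$.
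\end{enumerate}
\end{lemma}
\begin{proof}
We use the construction of Section~\ref{sec:reference}, so we only specify the private functions. All seats chosen below lie in $V'$. Let $X$ be the set of marked seats and $X'$ the set of other item seats. The ordinary agents named after seats of $I$ are \emph{fillers}, with private function $-\bO$. An exposed filler in a stable arrangement is lonely. For a seat $x$, let $\bF_x$ be the set of ordinary agents named after non-neighbors of $x$. Unspecified private functions are zero.

In each case, the intended arrangement satisfies the assumption of Lemma~\ref{lem:reference}(i), as is immediate from the definitions. Fillers cannot gain privately in it.

\medskip\noindent\emph{Case (A).} Choose $X$ and another seat $a$ in $N(z)\setminus N(t)$. Choose $X'$ and another seat $a'$ in $N(t)\setminus N(z)$. For $p\in\bZ$ and each item $i$, put
\[
g_p=-\bF_z\gg(Ta-w),\qquad g_t=-\bF_t\gg((W-T)a'-w),\qquad g_i=t\gg-\bO.
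\]

In the intended arrangement, we need only check pairs among $z$, $t$, and the items. The agent $z$ loses by swapping with $t$, who is adjacent to $a'\in\bF_z$, or with an item on $X'$, who is adjacent to $t\in\bF_z$. The agent $t$ and the items on $X$ are on different sides of $z$. It remains to consider a pair $p,i$, where $p=z$ and $i$ is on $X$, or $p=t$ and $i$ is on $X'$. The item gains only if it has more ordinary neighbors than $p$, not counting $p$ and $i$. Then $i$ has a neighbor in $\bF_p$, or it has more item neighbors than $p$ has apart from $i$. In both cases $p$ loses, in the latter by Lemma~\ref{lem:sum}(a).

Conversely, in a stable arrangement, $z^*$ has no neighbor in $\bF_z$. So $t$ and the $|I|$ fillers are exposed, and no item is lonely. Hence every item outside $N(z^*)$ is adjacent to $t$. Since $w(N(z^*))\le T$ and $w(N(t))\le W-T$, we get $w(N(z^*))=T$.

\medskip\noindent\emph{Case (B).} Choose $X$ and another seat $a$ among the common neighbors, and $X'$ among the common non-neighbors outside $I$. Put $g_{u_j}=-\bO$ for all $j$, put $g_i=t$ for each item $i$, and let
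\[
g_z=-\bF_z\gg(w-Ta),\qquad g_t=((2T+1)a-2w)\gg-\bO,\qquad g_a=-t\gg-\bO.
\]

In the intended arrangement, the items on $X$ cannot gain privately. An item on $X'$ gains only by swapping with a neighbor of $t$. The relevant neighbors are $a$ and the items on $X$, and they are on the other side of $z$. The agents $t$ and $a$ are also on different sides of $z$. Finally, $z$ does not gain by swapping with $t$, and it loses by swapping with $a$, who is adjacent to $t\in\bF_z$.

Conversely, consider a stable arrangement. If $z^*\ne z$, then $z^*$ and all $|I|$ fillers are lonely, which is impossible. So $z^*=z$. The agent $t$ and the fillers are exposed, and only the fillers are lonely. If $a$ were exposed, it would have to be lonely. Hence $a\sim z$, and so $w(N(z))\ge T$. As $t$ is not lonely, the first level of $g_t$ is positive on $N(t)$. Thus $a\sim t$ and $w(N(t))\le T$. Since the $u_j$ sit on universal seats, an item in $N(z)\setminus N(t)$ would block with $a$. Therefore $T\le w(N(z))\le w(N(t))\le T$.

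\medskip\noindent\emph{Case (C).} Choose $X$ and three other seats $s,t,a$ in the clique. Choose $X'$ and another seat $z$ in the independent set. Let $\theta=1$ if the independent set lies in $I$, and $\theta=0$ otherwise. Each agent of $\bZ$ has private value $-1$ for the items and for the agents of $\bF_z$. For each item $i$, put $g_i=(t-s)\gg\theta t\gg-\theta\bO$, and let
\[
g_s=w-Ta,\qquad g_t=Ta-w,\qquad g_a=s\gg-\bO.
\]

In the intended arrangement, $z$ cannot gain privately. The agents $s$ and $t$ have zero private gain in a swap with each other, with $a$, or with an item. If $a$ gains by swapping with an item, then this item is on $X$ and has fewer ordinary neighbors than $a$. So the item does not gain.

Conversely, in a stable arrangement, $s$, $t$, $a$, the items, and the fillers are exposed. Every item adjacent to $s$ is therefore adjacent to $t$. Also $w(N(t))\le T$, so at most $k$ items are adjacent to $t$. If $\theta=0$, the $|I|$ fillers are lonely. If $\theta=1$, then $z^*$, the $|I|-(\ell-k)-1$ fillers, and the at least $\ell-k$ items outside $N(t)$ are lonely. In both cases $a$ is not lonely, so $a\sim s$. Therefore $T\le w(N(s))\le w(N(t))\le T$.

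\medskip
In all three cases, a stable arrangement yields a set of items of weight $T$, and hence a clique.
\end{proof}

Let $K$ be as in Lemma~\ref{lem:findhub}, and put $\mu=2\ell+2$ and $D=4(K+4\mu^2)$. A seat is \emph{mixed} if its degree and codegree are both at least $D$.

\begin{lemma}\label{lem:findpattern}
If $\delta\le K$ and $G$ has at least $D$ mixed seats, then Lemma~\ref{lem:patterns} applies to $G$ or to its complement.
\end{lemma}
\begin{proof}
Let $\delta\le d\le K+2\mu^2$, and put $d'=d+2\mu^2$. We claim that Lemma~\ref{lem:patterns} applies to $G$, or else at least $D-d'$ seats have codegree at most $d'$.

Call a vertex of $G[V'\setminus I]$ \emph{thin} if it has fewer than $\mu$ neighbors in this graph. Call it \emph{thick} if it is not thin and has fewer than $\mu$ non-neighbors in this graph, and \emph{balanced} otherwise. Suppose that $z,t$ are non-adjacent balanced seats that do not satisfy (B). Then they have at most $\ell$ common neighbors or at most $\ell$ common non-neighbors in $V'\setminus I$. In either case they satisfy (A). So we may assume that the balanced seats form a clique. Let $S$ consist of $I$ and the thin seats. No seat of $S$ is mixed.

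Suppose that $|S|\ge\mu^2$. Then $I$ or $S\setminus I$ has at least $\mu(\ell+1)$ seats, and so contains an independent set of size $\ell+1$. At least $D-d-1-\mu^2\ge2\mu^2$ mixed seats lie in $V'$ and are anticomplete to this set. At least $\mu^2$ of them are balanced, or at least $\mu^2$ are thick. Either way they contain a clique of size $\mu\ge\ell+3$, which gives (C).

Suppose that $|S|<\mu^2$. Then each thick seat has codegree at most $d'<D$ in $G$. Hence a mixed seat in $V'$, which exists as $D>d+1$, is balanced. Its non-neighbors outside $N[v]\cup S$ are thick, and there are at least $D-d'$ of them. This proves the claim.

Apply the claim to $G$ with $d=K$. If the second outcome occurs, apply it to the complement with $d=K+2\mu^2$. Suppose that the second outcome occurs again, and put $d''=K+4\mu^2$. Then $G$ has at least $3d''$ seats of degree at most $d''$, and as many of codegree at most $d''$. This contradicts Lemma~\ref{lem:extremes}.
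\end{proof}

\section{Sparse Seat Graphs}\label{sec:sparse}

It remains to treat graphs in which almost all seats have small degree.

\subsection{A seat that separates many others}

We use a hub again. This time there are many testers, so that some of them must sit on typical seats. For $d\ge\ell$, put $m(d)=(\ell+1)(d+1)+1$ and $M(d)=10(d+1)m(d)$.

\begin{lemma}\label{lem:sparse}
Let $d\ge\ell$ and $n\ge M(d)$. Call a seat \emph{low} if its degree is at most $d$, and \emph{high} if its codegree is at most $d$. Suppose that at most $d$ seats are not low. Then we can compute faithful preferences in each of the following cases.
\begin{enumerate}[(S1)]
\item Some seat $h$ has degree and codegree at least $M(d)$.
\item Every seat is low or high, and a seat $h$ of maximum degree among the low seats has at least $k+1$ low neighbors.
\item Every seat is low or high, and for some high seat $h$, at least $2k$ other seats are not low neighbors of $h$.
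\end{enumerate}
\end{lemma}
\begin{proof}
Write $m=m(d)$. In (S1) and (S2), choose the set $X$ of marked seats and another seat $y$ among the low neighbors of $h$. Put $\alpha_0=0$ and $\alpha_1=1$. In (S3), choose as $X$ a set of $k$ seats $x\ne h$ on which $[x\sim h]-[x\text{ is high}]$ has a common value $\alpha_1\in\{0,-1\}$, and put $\alpha_0=1$.

Next, choose an independent set $\Gamma$ of $5m+\ell$ further low seats that is anticomplete to all low seats chosen so far. We require $\Gamma$ to be anticomplete to $h$ in (S1) and (S2), and complete to the high seats in (S2) and (S3). These conditions exclude at most $d+d^2+(k+2)(d+1)$ seats from a pool of at least $M(d)$, so a greedy choice succeeds.

From $\Gamma$ we take the unmarked item seats, the seat $y$ in (S3), and the seats of three sets of agents $\bB^+,\bB^-,\bB^0$. The sets $\bB^+$ and $\bB^-$ have $m$ \emph{testers} each. The set $\bB^0$ is empty if all seats are low, and otherwise it has $3m$ agents. Let $\bB=\bB^+\cup\bB^-\cup\bB^0$. A remaining agent other than $h$ is a \emph{hermit} if its seat is isolated or, in (S1), a low neighbor of $h$. Otherwise it is a \emph{bystander}.

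Put $w(y)=-\alpha_0W-(\alpha_1-\alpha_0)T$. We set $f_h=-y\gg\bB\gg\bP$, $f_y=h\gg g_y$, and $f_p=-h\gg g_p$ for all other $p$, where $g_p$ is as follows.
\begin{center}
\begin{tabular}{l|l|l}
Agent $p$ & $g_p$ in (S1) and (S2) & $g_p$ in (S3)\\ \hline
$y$ & $-\bB\gg-\bP$ & $-\bB\gg-\bP$\\
item & $-\bB\gg-\bP$ & $0$\\
$p\in\bB^{\pm}$ & $\pm w\gg-\bP$ & $\pm w\gg-\bP$\\
$p\in\bB^0$ & $\bB$ & $-y\gg\bB$\\
hermit & $-\bP$ & $-\bP$\\
bystander & $0$ & $0$
\end{tabular}
\end{center}

In the intended arrangement, agents on different sides of $h$ do not block. In the other swaps, we may ignore agents with $g_p=0$ and hermits on isolated seats, since they cannot gain. The agent $y$, and the items in (S1) and (S2), have no neighbor in $\bB$. On the side of $h$ that contains $\Gamma$, all agents still under consideration sit on $\Gamma$. They have no neighbor in $\bB\cup\{y\}$, and they all have the same item neighbors. Hence, in a swap within one side, an agent can gain only at the level $-\bP$, and two agents cannot both do so. In a swap with $h$, no agent $p$ gains at an earlier level either; for testers this holds because $w(N(p))=w(N(h))$. Nor does $p$ gain in $-\bP$, since the degree of $h$ is at least that of every low seat. So the arrangement is stable.

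Conversely, consider a stable arrangement.

\medskip\noindent\emph{Step 1: $y\sim h$.} Otherwise $h$ is isolated, since any neighbor of $h$ would block with $y$. Then $y$ is isolated too, as otherwise $h$ and $y$ block. So $h$ envies every non-isolated agent. It follows that the hermits and $\bB^-$ are isolated. In (S1) and (S2), the items are isolated as well, and hence so is $\bB^+$. Apart from bystanders, the non-isolated seats thus hold at most $|\bB^0|$ agents in (S1) and (S2), and at most $4m+\ell$ agents in (S3).

On the other hand, all bystanders are named after non-isolated seats, and there are too many further non-isolated seats. In (S1), these include more than $3m$ low neighbors of $h$. If all seats are low, they include the seat $h$, while $\bB^0=\emptyset$. In the remaining cases there is a high seat, so they include the $5m$ seats of $\bB$. This is a contradiction.

\medskip\noindent\emph{Step 2: the agent $y$, and in (S1) and (S2) every item, has at most $d+1$ neighbors in $\bB$.} We may assume that not all seats are low. Write $\beta(p)=|N(p)\cap\bB|$. By Step 1, $h$ never loses at its first level. So every agent $p$ in the claim satisfies $\beta(p)\le\beta(h)$, as otherwise $p$ and $h$ block. Let $\bB^*$ be the set of agents of $\bB^0$ on low seats, so that $|\bB^*|\ge3m-d$. If $\beta(y)>d+1$, then no agent of $\bB^*$ is adjacent to $h$, since it would block with $y$.

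In (S3), $\beta(y)>d+1$ would put $h$ on a high seat, which has a neighbor in $\bB^*$. In (S1) and (S2), suppose that $\beta(h)>d+1$. Every agent of $\bB^*$ then envies $h$, so it must be adjacent to $y$. Hence $\beta(h)\ge\beta(y)\ge3m-d>|\bB\setminus\bB^*|$, and again $h$ has a neighbor in $\bB^*$. Both are contradictions.

\medskip\noindent\emph{Step 3.} In (S3), each item is adjacent to at most $d$ testers or to all but at most $d$ testers. Since $m>(\ell+1)(d+1)$, we can choose $t^+\in\bB^+$ and $t^-\in\bB^-$ that are not adjacent to $y$ and have the same item neighbors. In (S1) and (S2), we can choose them without item neighbors. The hub envies both, so
\[
w(N(h))\le w(N(t^+))=w(N(t^-))\le w(N(h)).
\]
Thus $\sum_i x_iw_i=T$ for $x_i=([i\sim h]-[i\sim t^+]-\alpha_0)/(\alpha_1-\alpha_0)$. Each $x_i$ lies in $\{0,\frac12,1,2\}$, so $F$ has a $\kappa$-clique.
\end{proof}

\subsection{Large induced matchings}

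In the last case, no single seat separates enough items. We encode the clique directly on an induced matching.

\begin{lemma}\label{lem:matching}
Let $e=3k$. Suppose that at most $e$ seats have codegree at most $e$ and that all other seats have degree at most $e$. If $\tau(G)\ge\kappa^c$ and $n\ge\nu^c$ for a sufficiently large constant $c$, then we can compute faithful preferences.
\end{lemma}
\begin{proof}
We use the terms of Lemma~\ref{lem:induced}, and we call the inactive low seats \emph{idle}. Apply the construction of Section~\ref{sec:reference} with any low seat $z\in V'$. Let $E$ consist of $N[v]$, $N[z]$, and the non-low seats, so that $|E|\le4e$. We name an agent after each seat of $E$. Let $\bJ\subseteq\bO$ be the set of the other agents, and put $g_p=-\bJ$ for $p\in\bZ$. In a stable arrangement, all agents of $\bJ$ are then exposed.

An agent is \emph{parked} if it has no neighbor in $\bJ$. Since $n$ is large, a parked agent sits on an idle seat or next to a low seat occupied by an agent outside $\bJ$. Let $n_0$ be the number of idle seats outside $E$, and put $r=9e^2$. In any arrangement, at most $n_0+4e+4e^2<n_0+r$ agents are parked.

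The set $\bJ$ contains $r$ disjoint copies of a system of agents called \emph{choosers} and \emph{options}. Each option belongs to one chooser, and some pairs of options \emph{conflict}. There are two cases.
\begin{itemize}
\item If at least $n/2$ seats are active, put $\theta=0$. For each $j\le\kappa$, there is a chooser $c_j$ with one option for each $x\in V(F)$. For each pair $(j,x)$, there is a chooser $c_{j,x}$ with options \emph{in} and \emph{out}. The option $x$ of $c_j$ conflicts with the option \emph{out} of $c_{j,x}$. The options \emph{in} of $c_{j,x}$ and $c_{j',x'}$ conflict if $j\ne j'$ and $xx'$ is not an edge of $F$. One option can be selected for each chooser without conflicts if and only if $F$ has a $\kappa$-clique.
\item Otherwise, put $\theta=1$. Each vertex of $F$ has a chooser with a single option, and the options of distinct non-adjacent vertices conflict.
\end{itemize}
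In both systems, there is at most one conflict between the options of any two choosers. The set $\bJ$ also contains $n_0-2\theta r(\nu-\kappa)$ fillers with private function $-\bJ$. For a chooser $p$ and an option $o$, we put
\begin{align*}
g_p&=-(\text{options of other choosers})\gg(\text{options of }p)\gg-\bJ,\\
g_o&=(\text{choosers of options that conflict with }o)\gg\theta\cdot(\text{chooser of }o)\gg-\theta\bJ.
\end{align*}
All other private functions are zero.

By Lemma~\ref{lem:induced} and the choice of $c$, there is an induced matching outside $E$ with $5r\kappa\nu$ edges if $\theta=0$, and with $r\kappa$ edges if $\theta=1$. In the latter case we also have $n_0\ge2r\nu$.

Suppose that $F$ has a $\kappa$-clique. In each copy, select a conflict-free set of options: one for each chooser if $\theta=0$, and $\kappa$ options if $\theta=1$. Put each selected option and its chooser on an edge of the matching. If $\theta=0$, put the other options on endpoints of further matching edges, one on each edge. If $\theta=1$, put the other options and choosers on idle seats outside $E$. The fillers take the remaining idle seats outside $E$. Named agents take their own seats, and the rest sit arbitrarily.

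The assumption of Lemma~\ref{lem:reference}(i) holds, and we need only check swaps among choosers and options. A chooser on an idle seat gains in no such swap. Any other chooser loses unless it swaps with its selected option, and in that swap the two do not both gain. If two options both gain at the first level of their private functions, then both are selected, and each conflicts with an option of the other's chooser. They would then conflict with each other, which is impossible. An option that does not gain at the first level does not gain at all. This is clear if $\theta=0$. If $\theta=1$, it either loses its chooser, or it and its chooser are both parked. So the arrangement is stable.

Conversely, consider a stable arrangement, and apply Lemma~\ref{lem:reference}(ii). No option is adjacent to a chooser other than its own. Call an option \emph{selected} if it is adjacent to its own chooser. All options have the same adjacency to $v$ and to $\bZ$, so two conflicting selected options would block. All fillers are parked, and every chooser that is not parked has a selected option.

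If $\theta=0$, fewer than $r$ choosers are parked. So some copy has a selected option for every chooser, which gives a clique. If $\theta=1$, every option that is not parked is selected. Fewer than $2r(\nu-\kappa)+r$ of the $2r\nu$ choosers and options are parked. Hence more than $r(\kappa-1)$ options are selected. Some copy contains $\kappa$ of them, and their vertices form a clique.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All thresholds below are polynomial in $\ell\le\nu^6$. We choose $c$ large enough for Lemma~\ref{lem:matching} and so that $n$ exceeds all of them.

If all degrees and codegrees are at least $K$, we apply Lemmas~\ref{lem:findhub} and~\ref{lem:hub}. Otherwise, if there are at least $D$ mixed seats, we complement $G$ if necessary so that $\delta\le K$, and we apply Lemmas~\ref{lem:findpattern} and~\ref{lem:patterns}.

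Now suppose that fewer than $D$ seats are mixed. By Lemma~\ref{lem:extremes} and complementation, we may assume that at most $2D$ seats have codegree at most $D$. Then at most $d_0=3D$ seats have degree greater than $d_0$. If (S1) holds for $d=d_0$, we apply Lemma~\ref{lem:sparse}. Otherwise, every seat is low or high for $d=M(d_0)$, and at most $d_0$ seats are not low. If (S2) or (S3) holds for this $d$, we again apply Lemma~\ref{lem:sparse}.

In the remaining case, the failure of (S3) shows that there are at most $2k$ high seats and that each has codegree less than $2k$. The failure of (S2) then shows that every low seat has degree at most $3k$. So Lemma~\ref{lem:matching} applies.
\end{proof}

\section{Conclusion}

We classified seat graphs by the complexity of \STA, for preferences of either sign written in binary. (1)~Only complete and edgeless graphs guarantee a stable arrangement. (2)~\textsc{Clique} can be encoded on any given seat graph whose order and whose value of $\tau$ are polynomially large in the instance size and the clique size, respectively. (3)~Bounded $\tau$ is therefore the exact condition for polynomial-time solvability, on hereditary classes if $\mathrm{P}\ne\mathrm{NP}$, and on all classes under Hypothesis~\ref{hyp}.

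Several questions remain. Most of our constructions use large numbers, and we do not know whether the same classification holds for preferences written in unary. We made no attempt to optimize $c$, and it would be interesting to know whether the exponent in Proposition~\ref{prop:brute} is essentially optimal on every family with slowly growing $\tau$. Finally, one can ask for a classification for envy-free arrangements. Its boundary must be different unless $\mathrm{P}=\mathrm{NP}$, since that problem is solvable in polynomial time on perfect matchings~\cite{BHJOOZ}.

\end{document}
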